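# Linear or monotone? A pivotal limit law and the critical AIC penalty in semiparametric additive monotone regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Additive models are considered in which each covariate may enter linearly or monotonically. The number of covariates is fixed, the design density is smooth and positive, the true components are smooth with positive derivatives, and the errors are normal. Suppose that correct linear terms are replaced by monotone ones, and that the degrees of freedom increase by $\Delta$. It is proved that the likelihood ratio statistic, centered at $3\Delta/2$ and divided by $(11\Delta/4)^{1/2}$, is asymptotically standard normal. The squared error of a correct model satisfies a similar law, with constants $1/2$ and $3/4$. This gives a test of linearity and a confidence ball that need no estimate of a derivative or a density. It also follows that the Akaike criterion with penalty $2\lambda D$ selects the smallest correct model consistently if and only if $\lambda>3/4$, and the limit of the selected model in the critical window is obtained. The variances come from an exact identity for Brownian motion with parabolic drift.

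Keywords: additive models, isotonic regression, degrees of freedom, Akaike information criterion, likelihood ratio test, Airy function.

## 1. Introduction

A semiparametric additive monotone model can be fitted without smoothing parameters, but it must be decided which covariates enter linearly. Rueda (2013) derived the degrees of freedom $D$ of these models and proposed to decide with an Akaike criterion with penalty $2\lambda D$. In her simulations $\lambda=1$ did better than $\lambda=0.75$. The use of $D$ in tests between models was left for future work.

The model studied here is

$$y_i=\sum_{j=1}^q h_j(z_{ij})+\varepsilon_i,\qquad i=1,\dots,n,$$

or $y=\theta+\varepsilon$, with $q$ fixed. Two assumptions are made throughout.

**(A1)** The vectors $(z_{i1},\dots,z_{iq})$ are i.i.d., with a density that is positive and twice continuously differentiable on $[0,1]^q$. They are independent of $\varepsilon\sim N(0,\sigma^2I)$.

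**(A2)** Each $h_j$ is twice continuously differentiable on $[0,1]$, with $h_j'>0$.

The covariates may be dependent. Let $S_j$ be the cone of vectors that are nondecreasing in the order of $z_j=(z_{1j},\dots,z_{nj})'$. A candidate model is a set $M\subset\{1,\dots,q\}$ of monotone terms, with cone

$$K_M=\operatorname{span}\{1_n,\ z_j: j\notin M\}+\sum_{j\in M}S_j .$$

Its fit is the projection $\hat\theta_M=p(y/K_M)$, its residual sum of squares is $R_M=\|y-\hat\theta_M\|^2$, and its degrees of freedom $D_M$ are the divergence of $y\mapsto\hat\theta_M$. Let $M_*$ be the set of $j$ for which $h_j$ is not affine. A model is called *correct* if $M\supset M_*$.

Much is known for one covariate. Meyer and Woodroofe (2000) introduced $D$ and recommended the factor 1.5 in variance estimation. Groeneboom (2011) found the mean number of steps in the Brownian limit model and proved a central limit theorem for that number. The first-order factors $3/2$ and $1/2$ below agree with his constant. Durot (2007) proved asymptotic normality of $L_p$ errors, Durot and Tocquet (2001) based a goodness of fit test on the $L_1$ error, and Han, Sen and Shen (2022) gave normal approximations for likelihood ratio statistics under convex constraints. In these results the centering and scale depend on the true function, and the variance constants are not given in closed form.

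For additive models, the oracle property is due to Mammen and Yu (2007) and Cheng (2009). Tests with shape restrictions are given by Sen and Meyer (2017) and Meyer (2018). For kernel backfitting, Fan and Jiang (2005) found a null law free of nuisance parameters.

The question asked here is what one *observed* degree of freedom is worth when a linear term is made monotone. Between nested linear models it is worth a $\chi^2_1$ variable, with mean 1 and variance 2. Under (A1) and (A2) the mean turns out to be $3/2$ and the variance exactly $11/4$, whatever the components and the design. As far as we know, this pivotal law is new even for $q=1$. One consequence is that the value $\lambda=0.75$ in Rueda's simulations is exactly the boundary of consistency.

Section 2 states the limit law and the identity behind it. Section 3 applies the law to tests and to model selection, and section 4 gives conclusions. The proofs are in the appendix.

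## 2. Degrees of freedom

Let $W$ be a two-sided standard Brownian motion and $C$ the greatest convex minorant of $W(t)+t^2$. Define

$$e(t)=W(t)+t^2-C(t),\qquad V(a)=\arg\min_t\{W(t)+(t-a)^2\},\qquad Y(a)=V(a)-a,$$

taking the last minimizer. The jumps of $V$ correspond to the linear pieces, or faces, of $C$. For $\Lambda>0$, let $\mathcal N$ be the number of jumps in $(0,\Lambda]$ and put

$$\mathcal L=4\int_0^\Lambda Y(a)^2\,da,\qquad \mathcal A=2\int_{V(0)}^{V(\Lambda)}e(t)\,dt .$$

Then $\mathcal N$, $\mathcal L$ and $\mathcal L+2\mathcal A$ are the Brownian versions of the degrees of freedom, the squared error and the likelihood ratio statistic.

**Lemma 2.1.** *For all $\alpha,\gamma>0$ there is a positive continuous function $\varphi_{\alpha\gamma}$, not depending on $\Lambda$, such that for every $\Lambda>0$*

$$E\left[\Big(\frac{\alpha+\gamma}{2}\Big)^{\mathcal N}\exp\Big\{(1-\alpha)\mathcal A+\frac{1-\gamma^2}{2}\mathcal L\Big\}\,\varphi_{\alpha\gamma}(-Y(0))\,\varphi_{\alpha\gamma}(Y(\Lambda))\right]=1. \tag{1}$$

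*Moreover, $\varphi_{\alpha\gamma}\to1$ locally uniformly as $(\alpha,\gamma)\to(1,1)$.*

Returning to regression, let

$$T_M=\frac{\|y-\theta\|^2-R_M}{\sigma^2},\qquad L_M=\frac{\|\hat\theta_M-\theta\|^2}{\sigma^2}.$$

With $f_j$ the density of the $j$th covariate, define

$$\kappa=8EV(0)^2\approx2.108,\qquad \kappa_j=\kappa\int_0^1\Big(\frac{h_j'}{2\sigma}\Big)^{2/3}f_j^{1/3},\qquad \kappa_M=\sum_{j\in M}\kappa_j .$$

**Theorem 2.2.** *Assume (A1) and (A2). For every correct $M$, $n^{-1/3}D_M\to\kappa_M$ in probability. Jointly over all correct $M$,*

$$n^{-1/6}\begin{pmatrix}T_M-\frac32D_M\\[2pt] L_M-\frac12D_M\end{pmatrix}\xrightarrow{d}\sum_{j\in M}\sqrt{\kappa_j}\,\eta_j,$$

*where $\eta_1,\dots,\eta_q$ are independent centered normal vectors with covariance matrix*

$$\frac14\begin{pmatrix}11&5\\5&3\end{pmatrix}.$$

*If $M$ is not correct, there is $c>0$ such that $\Pr(T_M\le-cn)\to1$.*

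**Remark.** The constants can be read from (1). For $\alpha=\gamma^2=1-2s$ the exponent is $s(\mathcal L+2\mathcal A)$, and $2/(\alpha+\gamma)$ is the moment generating function of $\xi_1^2+U\xi_2^2$. Here $\xi_1,\xi_2$ are standard normal, $U$ is uniform on $[0,1]$, and the three are independent. This variable has mean $3/2$ and variance $11/4$. Taking $\alpha=1$ gives $U\xi_2^2$, with mean $1/2$ and variance $3/4$.

## 3. Likelihood ratio tests and AIC statistics

### 3.1. Discussion and definitions

The variance estimators of Rueda (2013) have the form $\hat\sigma_M^2=R_M/(n-k_M)$ with $0\le k_M\le 1.5D_M$, as does the maximum likelihood estimator. For a correct model, Theorem 2.2 gives $\hat\sigma_M^2=\sigma^2+O_P(n^{-1/2})$. The criterion is

$$AIC_\lambda(M)=n\log\hat\sigma_M^2+R_M/\hat\sigma_M^2+2\lambda D_M,\qquad\lambda\ge0,$$

with $\hat\sigma_M$ replaced by $\sigma$ when this is known. Let $\hat M$ minimize it over all $2^q$ models. The results below hold for each of these versions.

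**Corollary 3.1.** *Assume (A1) and (A2).*

*(i) Let $M_0\subsetneq M_1$ be correct and $\Delta=D_{M_1}-D_{M_0}$. Then $\Delta\to\infty$ in probability and*

$$\frac{(R_{M_0}-R_{M_1})/\hat\sigma_{M_1}^2-\frac32\Delta}{\sqrt{11\Delta/4}}\xrightarrow{d}N(0,1).$$

*(ii) Let $M$ be correct and nonempty. Then, for every real $x$,*

$$\Pr\Big\{\|\hat\theta_M-\theta\|^2\le\tfrac12\hat\sigma_M^2\big(D_M+x\sqrt{3D_M}\big)\Big\}\to\Phi(x).$$

Part (i) tests the linearity of some components while others remain monotone, and part (ii) is a confidence ball. Both use only the fits and their degrees of freedom, which can be computed from Lemma 2.2 of Rueda (2013).

**Theorem 3.2.** *Assume (A1) and (A2).*

*(i) If $\lambda>3/4$, then $\Pr(\hat M=M_*)\to1$.*

*(ii) If $\lambda<3/4$, then $\Pr(\hat M=\{1,\dots,q\})\to1$.*

*(iii) If $\lambda=3/4+tn^{-1/6}$ with $t$ fixed, then $\Pr(\hat M\supset M_*)\to1$. The events $\{j\notin\hat M\}$, $j\notin M_*$, are asymptotically independent, with limiting probabilities $\Phi\big(4t\sqrt{\kappa_j/11}\big)$.*

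Thus, when at least one component is linear, a fixed $\lambda$ is consistent if and only if $\lambda>3/4$. The ordinary AIC is consistent for this choice, although it is not consistent between nested linear models of fixed dimension. At $\lambda=3/4$ the selected model is asymptotically uniform over the correct models.

### 3.2. Example

Scenario M4 of Rueda (2013) has three independent uniform covariates and mean $z_1+2z_2+3z_3$. The candidates are $\emptyset$, $\{1\}$, $\{1,2\}$ and $\{1,2,3\}$.

For $\lambda=1$ the probability of correct detection tends to 1. For $\lambda=0.75$, Theorem 2.2 shows that it tends to the probability that a centered Gaussian walk with step variances $1$, $2^{2/3}$, $3^{2/3}$ stays positive. By the trivariate orthant formula this is about 0.28, for every $\sigma$.

With $n=102$ and known variance, the frequencies reported in that paper at the two noise levels are 0.73 and 0.59 for $\lambda=1$, and 0.16 and 0.26 for $\lambda=0.75$.

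## 4. Conclusions and future research

Under (A1) and (A2), the observed degrees of freedom supply both the centering and the scale of the likelihood ratio statistic and of the squared error. The results are asymptotic, for fixed components and a fixed design law. Their accuracy in small samples has not been studied here.

Components with flat pieces, and in particular irrelevant covariates, are not covered. Normality of the errors is used in an exact change of variables, and its removal is also left open.

## 5. APPENDIX

### 5.1. Proof of Lemma 2.1

Let $-a_1>-a_2>\cdots$ be the zeros of the Airy function $\mathrm{Ai}$. Put

$$b_k=(2\alpha^2)^{1/3}a_k,\qquad H(\omega)=\mathrm{Ai}\big((2\alpha^2)^{-1/3}\omega\big)/\mathrm{Ai}(0).$$

Then $H''=\omega H/(2\alpha^2)$, and Hadamard's factorization gives $H(\omega)=e^{c\omega}\prod_k(1+\omega/b_k)e^{-\omega/b_k}$.

Hence $H^{-\alpha/\gamma}$ is the moment generating function of a constant minus a convergent series of independent centered gamma variables. For exponent $-1$ this representation was used by Balabdaoui and Wellner (2014). Let $G=G_{\alpha\gamma}$ be the corresponding density.

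Since $|\mathrm{Ai}(iv)|$ grows like $\exp(c|v|^{3/2})$, $G$ is a Schwartz function that depends continuously on $(\alpha,\gamma)$. The law is self-decomposable, hence unimodal (Yamazato (1978)). Its support is unbounded on both sides, because the transform diverges at $-b_1$ and grows superexponentially at $+\infty$. So $G>0$ everywhere.

Let $\mu_\ell$ be the law of the area of a Brownian excursion of length $\ell$. Its Laplace transform (see Janson (2007)) is given by

$$p_\alpha(\ell):=(2\pi\ell^3)^{-1/2}\int e^{-2\alpha s}\mu_\ell(ds)=2\alpha\sum_ke^{-b_k\ell}.$$

Therefore $\int_0^\infty\ell p_\alpha(\ell)e^{-\omega\ell}d\ell=-2\alpha(\log H)''(\omega)$. For $r=\alpha/\gamma$, the Airy equation gives

$$\frac{(H^{-r})''}{H^{-r}}=\frac{r^2\omega}{2\alpha^2}-r(r+1)(\log H)''.$$

Multiplying by $2\gamma^2H^{-r}$ and inverting the transform,

$$2\gamma^2x^2G(x)=-G'(x)+(\alpha+\gamma)\int_0^\infty\ell p_\alpha(\ell)G(x+\ell)\,d\ell. \tag{2}$$

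Define a marked Markov process on $[0,\Lambda]$, with law $Q_{\alpha\gamma}$, as follows. It starts from the probability density $G(x)G(-x)/c_{\alpha\gamma}$ and decreases at unit speed. It jumps from $x$ to $x+\ell$, with mark $s$, at rate

$$(\alpha+\gamma)(2\pi\ell)^{-1/2}\,\frac{G(x+\ell)}{G(x)}\,e^{-2\alpha s}\mu_\ell(ds)\,d\ell .$$

By unimodality the total rate is bounded on each half-line $[x_0,\infty)$, so there is no explosion.

We claim that $Q_{11}$ is the law of $Y$, each jump being marked with the integral of $e$ over its face. Groeneboom (1989, Corollary 3.3 and Theorem 4.1) proved that $Y$ is a stationary Markov process with marginal density proportional to $G_{11}(x)G_{11}(-x)$ and jump rate $2\ell p_1(\ell)G_{11}(x+\ell)/G_{11}(x)$.

For the marks, take finitely many disjoint intervals with rational end points. On the event that each lies in the interior of a face, $C$ is also the minorant of the path outside them. Given that part of the path, the pieces inside are independent bridges conditioned to stay above $C$. By the Cameron–Martin formula, the drift $t^2$ gives each piece of $e$ the weight $\exp(-2\int e)$. Letting the intervals increase to the faces shows that, given $C$, the pieces of $e$ are independent Brownian excursions with this weight. The claim follows.

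By (2), the total jump rate under $Q_{\alpha\gamma}$ is $2\gamma^2x^2+G'(x)/G(x)$. In the likelihood of a path, the factors $G(x+\ell)/G(x)$ and $\exp\{-\int (G'/G)(Y)\}$ telescope to $G(Y(\Lambda))/G(Y(0))$. So $Q_{\alpha\gamma}$ has density

$$c_{\alpha\gamma}^{-1}\,G(-Y(0))\,G(Y(\Lambda))\,(\alpha+\gamma)^{\mathcal N}\exp\{-\alpha\mathcal A-\gamma^2\mathcal L/2\}. \tag{3}$$

The reference measure is Lebesgue measure for the starting point and the jump times, and $(2\pi\ell)^{-1/2}\mu_\ell(ds)\,d\ell$ for each jump. Thus the variable in (1) is $dQ_{\alpha\gamma}/dQ_{11}$, with

$$\varphi_{\alpha\gamma}=(c_{11}/c_{\alpha\gamma})^{1/2}\,G_{\alpha\gamma}/G_{11}. \qquad\square$$

Both (3) and the reference measure are invariant under $Y(a)\mapsto-Y(\Lambda-a)$, and the initial density is even. Since $\Lambda$ is arbitrary, every $Y(a)$ has density $G(x)G(-x)/c_{\alpha\gamma}$ under $Q_{\alpha\gamma}$.

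### 5.2. The variance in the Brownian model

The following converse to Le Cam's third lemma is used twice.

**Lemma 5.1.** *For each $t\in\mathbb R^d$, let $\rho_{n,t}$ be uniformly integrable probability densities with $\log\rho_{n,t}=t'Z_n-t'\Sigma t/2+o_P(1)$. Then $Z_n\to N(0,\Sigma)$. If also $F_n\to N(Bt,\Sigma_1)$ under $\rho_{n,t}$ for each $t$, then $(Z_n,F_n)$ is asymptotically centered normal, with cross-covariance $B$.*

*Proof.* Markov's inequality makes $Z_n$ tight, and $t=0$ makes $F_n$ tight. By uniform integrability, every limit point satisfies

$$Ee^{t'Z-t'\Sigma t/2+iw'F}=e^{iw'Bt-w'\Sigma_1w/2}$$

for all $t$ and $w$. This determines its law. $\square$

Put $u(t)=C'(t)-2t$ and $\xi(t)=u(t)^2-2e(t)$. The processes $u$, $e$, $Y$ and the vertices of $C$ are jointly stationary and ergodic, being shift-equivariant functions of the increments of $W$.

Let $\xi^R(t)$ be computed from the minorant on $[t-R,t+R]$. It equals $\xi(t)$ if $|Y(t\pm R/2)|<R/2$, and its moments grow at most polynomially in $R\geq1$. Also $\Pr(|Y(0)|>x)\le Ce^{-cx^3}$ (Groeneboom (1989)). Hence $\|\xi^R(0)-\xi(0)\|_4\le Ce^{-R}$. Summing over the $(2R+2)$-dependent differences $\xi^{R+1}-\xi^R$ gives

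$$\Big\|\int_0^\Lambda(\xi-E\xi)\Big\|_4\le C\sqrt\Lambda,\qquad\Lambda\ge1. \tag{4}$$

**Lemma 5.2.** *$E\xi(0)=0$, $Eu(0)^2=\kappa/2$ and $\operatorname{Var}\int_0^\Lambda\xi\sim\kappa\Lambda/2$ as $\Lambda\to\infty$. The vertices of $C$ have intensity $\kappa$.*

*Proof.* Summing over faces,

$$\int_{V(0)}^{V(\Lambda)}u^2=\mathcal L+\tfrac43\{Y(\Lambda)^3-Y(0)^3\}.$$

By ergodicity $\mathcal L/\Lambda\to\kappa/2$, so $Eu(0)^2=\kappa/2$. By stationarity, $\int_0^\Lambda\xi=\mathcal L-\mathcal A+O_P(1)$.

Let $s=t/\sqrt\Lambda$, and let $\rho_t$ be the variable in (1) for $\alpha=1+s$, $\gamma=1-s$. Then

$$\log\rho_t=s(\mathcal L-\mathcal A)-s^2\mathcal L/2+o_P(1).$$

Under $Q_{\alpha\gamma}$ the variables $Y(0)$, $Y(\Lambda)$ and $\mathcal L/\Lambda$ are tight, by the last paragraph of section 5.1. The ratio $\rho_{2t}/\rho_t$ has mean one under this law, and

$$\log\rho_t=\log(\rho_{2t}/\rho_t)+s^2\mathcal L+o_P(1).$$

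So $\rho_t$ is tight under $Q_{\alpha\gamma}$, which is the same as uniform integrability under $Q_{11}$. Lemma 5.1 gives $\Lambda^{-1/2}\int_0^\Lambda\xi\to N(0,\kappa/2)$, and (4) yields the mean and the variance.

The jump intensity is finite by (2). Apply Markov's inequality to (1) with $\alpha=1$ and $\gamma=1\pm\Lambda^{-1/2}$. This gives $\mathcal N/2-\mathcal L=O_P(\sqrt\Lambda)$, so the intensity is $\kappa$. $\square$

### 5.3. Properties of the design

From now on $\sigma=1$. Each covariate is transformed to be uniform. This preserves (A1), (A2), $S_j$ and $\kappa_j$, and a linear term becomes a multiple of a fixed smooth increasing function.

Write $a\preceq b$ if $|a|\le b\log^Cn$ for some constant $C$, with probability tending to one, uniformly in the indices involved.

List the coordinates of $v\in\mathbb R^n$ in the order of $z_j$. Let $|v|_j$ be $\|v\|_\infty$ plus their total variation, and let $[v]_j$ be their largest absolute partial sum. Call $v$ *$j$-regular* if

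$$|v|_j\preceq1,\qquad\|v\|\preceq n^{1/6},\qquad[v]_j\preceq\sqrt n .$$

Let $d_{ij}=\min(r,n+1-r)$, where $r$ is the rank of $z_{ij}$.

**Lemma 5.3.** *With probability tending to one the design has the following properties, for all $j\ne k$.*

*(a) If $v_1,\dots,v_q\perp1_n$, then $\sum_l\|v_l\|\le C\|\sum_lv_l\|+C\log n\sum_l|v_l|_l$.*

*(b) If $|v|_j,|v'|_k\preceq1$ and $\|v\|,\|v'\|\preceq n^{1/6}$, then*

$$\langle v,v'\rangle\preceq(1+[v]_j/\sqrt n)(1+[v']_k/\sqrt n).$$

*A $j$-regular vector $v$ also satisfies $[v]_k\preceq\sqrt n$.*

*(c) $\sum_id_{ij}^{-1}d_{ik}^{-1/2}\preceq n^{-1/2}$.*

*Proof.* Let $A,A'\subset[0,1]$ consist of $r$ intervals in total. Bernstein's inequality and a union bound over end points in $n^{-1}\mathbb Z$ give, simultaneously for all such sets,

$$\big|\#\{i:(z_{ij},z_{ik})\in A\times A'\}-n\Pr(A\times A')\big|\le C\sqrt{n|A||A'|\,r\log n}+Cr\log n. \tag{5}$$

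The same bound holds for intervals of a single covariate. In particular, all spacings are $\preceq1/n$.

(a) Use $m=\lfloor n/\log^2n\rfloor$ equal bins. Replacing $v_l$ by its bin averages changes it by at most $C|v_l|_l\log n$ in norm. Additive step functions $g$ on these bins satisfy $\|g\|_\infty^2\le CmEg^2$. By the matrix Chernoff inequality (Tropp (2012)), their empirical and population second moments agree within a factor 2, outside an event of probability at most $Cme^{-cn/m}$. The same then holds for variances. Since the density is bounded below, $\operatorname{Var}\sum g_l\ge c\sum\operatorname{Var}g_l$, and (a) follows.

(b) Extend $v$ and $v'$ to step functions on $[0,1]$, so that $\int v^2,\int v'^2\preceq n^{-2/3}$. To compare $\langle v,v'\rangle$ with its population value, it may be assumed that both are nonnegative. The set $A_x=\{v>x\}$ has $r_x$ components, with $\int_0^\infty r_x\,dx\le|v|_j$. The inequalities of Chebyshev and Cauchy–Schwarz give

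$$\int|A_x|^{1/2}dx\preceq n^{-1/3},\qquad\int(r_x|A_x|)^{1/2}dx\preceq n^{-1/6}.$$

Integrating (5) over both levels gives $\langle v,v'\rangle-n\iint vv'f_{jk}\preceq1$, where $f_{jk}$ is the bivariate density.

Integration by parts in both variables bounds the double integral by $C\sup_t|\int_0^tv|\,\sup_t|\int_0^tv'|$. By (5), $n\int_0^tv\preceq[v]_j+\sqrt n$. This proves the first assertion. The same calculation with $v'=1_{[0,t]}$ has fluctuation term $\preceq\sqrt n$ and proves the second.

(c) By (5), $1+n\min(z_{ij},1-z_{ij})\preceq d_{ij}$. With these quantities in place of the $d$'s, the sum has expectation $O(n^{-1/2}\log n)$. $\square$

The rest of the argument is conditional on a sequence of designs that satisfy (5) and Lemma 5.3.

### 5.4. One monotone term

Let $\theta^j=h_j(z_j)$. For $x\in\mathbb R^n$ define

$$u^j(x)=p(\theta^j+x/S_j)-\theta^j,\qquad L^j=\|u^j\|^2,\qquad X^j=\langle x,u^j\rangle,\qquad F^j=2L^j-X^j .$$

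When no argument is shown, $x=\varepsilon$. Everything in this section remains valid if $\theta^j$ is multiplied by constants that tend to 1.

Isotonic regression is a contraction in the Euclidean and supremum norms, and the convex minorant is a contraction in the supremum norm. Hence

$$|u^j(x)|_j\le C(1+\|x\|_\infty),\qquad[u^j(x)]_j\le[x]_j. \tag{6}$$

The map $u^j$ is piecewise affine. Its derivative $J$ averages over the level sets of the fit, and $Jx=Ju^j$. So $\nabla L^j=2Ju^j$ and $\nabla X^j=u^j+Ju^j$, and these formulas also hold piecewise along any segment. The matrix $J$ preserves $j$-regularity.

**Lemma 5.4.** *Let $\|x\|_\infty\preceq1$, $[x]_j\preceq\sqrt n$ and $\|u^j(x)\|\preceq n^{1/6}$. Let $b$ be the sum of a constant vector of norm $\preceq1$ and of one $k$-regular vector for each $k\ne j$. Then $L^j(x-b)-L^j(x)\preceq1$ and $X^j(x-b)-X^j(x)\preceq1$.*

*Proof.* By (6) and Lemma 5.3(b), both gradients are $j$-regular along the segment from $x$ to $x-b$. By Lemma 5.3(b) again, their inner products with $b$ are $\preceq1$. $\square$

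**Lemma 5.5.** *$n^{-1/3}L^j\to\kappa_j/2$ and $n^{-1/3}X^j\to\kappa_j$ in probability. The variables $n^{-1/6}F^j$, $j\le q$, converge jointly to independent $N(0,\kappa_j/2)$ variables.*

*Proof.* Fix $j$ and order the observations by $z_j$. Regard $\theta^j$ and $u^j$ as step functions $\vartheta$ and $\hat u$ on $[0,n]$, and let $\Theta$ be a primitive of $\vartheta$. Let $B$ be a two-sided Brownian motion whose values at $0,\dots,n$ are the partial sums of $\varepsilon$. Its linear interpolation $\bar B$ satisfies $B-\bar B\preceq1$ on $[0,n]$.

Let $\hat C$ be the greatest convex minorant of $\Theta+\bar B$, and put $\hat e=\Theta+\bar B-\hat C$. Then $\hat u=\hat C'-\vartheta$. Since the residual is orthogonal to the fit, summation by parts gives $X^j-L^j=\int\hat e\,d\vartheta$. Thus

$$F^j=\int\hat u^2-\int\hat e\,d\vartheta .$$

*Local approximation.* Suppose $[s,t]$ is a face of $\hat C$ of length at least $n^{2/3}$. Comparison at its midpoint gives $c(t-s)^2/n\le C\sqrt{(t-s)\log n}$. So, with probability tending to one, all faces are shorter than $n^{2/3}\log n$, and $\hat e\preceq n^{1/3}$. The min–max formula gives $u^j_i\preceq n^{-1/3}+d_{ij}^{-1/2}$.

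Cut $[0,n]$ into equal intervals $I_0,\dots,I_{m+1}$ of length asymptotic to $n^{2/3}\log^3n$. The two extreme intervals contribute $\preceq1$ to both integrals.

For $1\le l\le m$, let $\vartheta_l$ be the affine function that agrees with $\vartheta$ at the midpoint $x_l$ of $I_l$ and has slope $h_j'(x_l/n)/n$. By (A2) and (5), $\vartheta-\vartheta_l\preceq n^{-2/3}$ on $I_l^+=I_{l-1}\cup I_l\cup I_{l+1}$. A suitable primitive $\Theta_l$ therefore satisfies $\Theta-\Theta_l\preceq1$ there.

Let $C_l$ be the minorant of $\Theta_l+B$ on the whole line, with slope error $u_l=C_l'-\vartheta_l$ and gap $e_l$. By the tail bound for $Y$, its faces meeting $I_l$ are also shorter than $n^{2/3}\log n$. Moreover $e_l\preceq n^{1/3}$ and $u_l\preceq n^{-1/3}$ on $I_l$.

On $I_l$, both $\hat C$ and $C_l$ thus equal the minorants computed on $I_l^+$, and so $\hat C-C_l\preceq1$ there. The functions $\hat u$ and $u_l$ have supremum and variation $\preceq n^{-1/3}$ on $I_l$. Integration by parts gives

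$$\int_{I_l}(\hat u^2-u_l^2)\preceq n^{-1/3},\qquad\int_{I_l}(\hat u-u_l)^2\preceq n^{-1/3}. \tag{7}$$

Also $\int_{I_l}(\hat e-e_l)\,d\vartheta\preceq n^{-1/3}$. Up to boundary terms of the same size,

$$\int_{I_l}e_l\,d(\vartheta-\vartheta_l)=-\int_{I_l}(\vartheta-\vartheta_l)(dB-u_l\,dx)\preceq n^{-1/3},$$

because the Wiener integral has a nonrandom integrand and variance $\preceq n^{-2/3}$. Summing over $l$,

$$F^j-\sum_{l=1}^m\xi_l\preceq1,\qquad\xi_l=\int_{I_l}(u_l^2\,dx-e_l\,d\vartheta_l).$$

*Marginal limit.* By Brownian scaling, $\xi_l$ is distributed as $\int_0^{\Lambda_l}\xi$, where

$$\Lambda_l=|I_l|\{h_j'(x_l/n)/2n\}^{2/3}\asymp\log^3n,\qquad\kappa\sum_l\Lambda_l\sim\kappa_jn^{1/3}.$$

In each $\xi_l$ replace $\xi$ by $\xi^R$ with $R=\log^2n$, which has a negligible effect in $L_4$. Then remove a piece of length $R$ from each end of $[0,\Lambda_l]$. The removed parts are 1-dependent in $l$ and have total variance $O(mR)=o(n^{1/3})$.

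The remaining parts are independent. By Lemma 5.2 and (4), Lyapunov's theorem gives $n^{-1/6}F^j\to N(0,\kappa_j/2)$. The limit of $L^j$ follows from (7) and the mean ergodic theorem. That of $X^j=2L^j-F^j$ follows in turn.

*Independence.* Let $\varepsilon^j=\sqrt r\,\varepsilon+\sqrt{1-r}\,\tilde\varepsilon^j$, where the $\tilde\varepsilon^j$ are independent copies of $\varepsilon$. Gaussian integration by parts gives

$$\Big|\frac d{dr}E\exp\Big\{in^{-1/6}\sum_jt_jF^j(\varepsilon^j)\Big\}\Big|\le n^{-1/3}\sum_{j<k}|t_jt_k|\,E\big|\langle\nabla F^j(\varepsilon^j),\nabla F^k(\varepsilon^k)\rangle\big| .$$

Each $\varepsilon^j$ is standard normal. So the gradients are regular and their inner products are $\preceq1$, with a probability that tends to one uniformly in $r$. On the exceptional event use $\|\nabla F^j\|\le4\|u^j\|$ and $E\|u^j\|^4=O(n^{2/3})$, which follows from Gaussian concentration. The right side therefore tends to zero uniformly in $r$, and $r=0$ is the independent case. $\square$

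### 5.5. Reduction of the additive fit

Let $u_M=\hat\theta_M-\theta$ and $X_M=\langle\varepsilon,u_M\rangle$, so that $T_M=2X_M-L_M$. Choose any decomposition

$$u_M=\bar\varepsilon1_n+\sum_{j=1}^qv_j,\qquad v_j\perp1_n,$$

in which $\theta^j+v_j$ is the $j$th fitted component up to a constant.

**Lemma 5.6.** *If $M$ is not correct, then $\Pr(T_M\le-cn)\to1$ for some $c>0$. If $M$ is correct, then $\|v_j-u^j\|\preceq1$ for $j\in M$, $\|v_j\|\preceq1$ for $j\notin M$, and*

$$L_M-\sum_{j\in M}L^j\preceq1,\qquad X_M-\sum_{j\in M}X^j\preceq1 .$$

*Proof.* Put $\nu=\sum\|v_j\|$. Monotonicity gives $|v_{ki}|\le C+\nu d_{ik}^{-1/2}$. For a linear term, $|v_j|_j\le C(1+\nu/\sqrt n)$.

For $j\in M$, the residuals sum to zero over the highest level set of the $j$th component, and also over the lowest. If $i$ belongs to such a set, the set has at least $d_{ij}$ elements. Averaging over it and using Lemma 5.3(c),

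$$\|v_j\|_\infty\le C+2\|\varepsilon\|_\infty+\nu\sum_{k\ne j}\sum_id_{ij}^{-1}d_{ik}^{-1/2}\preceq1+\nu/\sqrt n .$$

Lemma 5.3(a) and the trivial bound $\|u_M\|=O_P(\sqrt n)$ now give

$$\nu\le C\|u_M\|+\log^Cn,\qquad\sum_j|v_j|_j\preceq1. \tag{8}$$

If $M$ is not correct, a function that is not affine is fitted linearly, so $\nu\ge c\sqrt n$ and $L_M\ge c'n$. Summation by parts gives $X_M\preceq\sqrt n$. This proves the first assertion.

Let $M$ be correct. For $j\in M$ the projection inequality is

$$\langle\varepsilon-u^j,v_j-u^j\rangle\le0. \tag{9}$$

So $\langle\varepsilon,v_j\rangle\le\|u^j\|\nu+X^j$. For $j\notin M$, $v_j$ lies in a fixed line and $\langle\varepsilon,v_j\rangle=O_P(1)\|v_j\|$. Since $\|u_M\|^2\le X_M$, (8) and Lemma 5.5 yield $\nu=O_P(n^{1/6})$.

Put $w_j=v_j-u^j+\bar\varepsilon1_n$ for $j\in M$, $w_j=v_j$ otherwise, and $w=\sum w_j$. All these vectors are orthogonal to $1_n$. Since $\hat\theta_M-w\in K_M$, we have $\langle\varepsilon-u_M,w\rangle\ge0$. Together with (9), this gives

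$$\|w\|^2\le\sum_{j\notin M}\langle\varepsilon,w_j\rangle-\sum_j\sum_{k\in M\setminus\{j\}}\langle u^k,w_j\rangle .$$

By Lemma 5.3(b) and $[w_j]_j\le\sqrt n\|w_j\|$, the right side is $\preceq1+\sum\|w_j\|$. By Lemma 5.3(a), $\sum\|w_j\|\preceq1+\|w\|$. Hence $\sum\|w_j\|\preceq1$, and each $v_j$ is $j$-regular.

Finally, for $j\in M$ the backfitting equation is $v_j=u^j(\varepsilon-b)$, with $b=u_M-v_j$. Lemma 5.4 gives $\|v_j\|^2-L^j\preceq1$ and $\langle\varepsilon-b,v_j\rangle-X^j\preceq1$. All cross products are $\preceq1$ by Lemma 5.3(b), and the result follows. $\square$

### 5.6. Proof of Theorem 2.2

Incorrect models are covered by Lemma 5.6, so all models below are correct. For almost every $y$, the Jacobian $J_M$ of $u_M$ is the orthogonal projector onto the span of the face of $K_M$ that contains $\hat\theta_M$ in its relative interior. Also $D_M=\operatorname{tr}J_M$. Put

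$$Z_M=n^{-1/6}(X_M-D_M).$$

*Step 1. A change of variables.* Let $v=\sum_Ms_Mu_M$, with $\sum|s_M|<1$. The map $\varepsilon\mapsto\varepsilon-v$ is a bi-Lipschitz bijection. Therefore

$$\rho=\det\Big(I-\sum s_MJ_M\Big)\exp\{\langle\varepsilon,v\rangle-\|v\|^2/2\}$$

is a probability density under which $\varepsilon-v$ is standard normal. This is the finite-dimensional case of the formula of Ramer (1974).

We have $L_M\le X_M\le T_M$ and $\nabla T_M=2u_M$, so $\sqrt{T_M}$ is 1-Lipschitz. Since $T_M=O_P(n^{1/3})$, Gaussian concentration gives $Ee^{T_M/4}\le e^{Cn^{1/3}}$. The choice $v=-u_M/2$ gives

$$E\big[(3/2)^{D_M}e^{-X_M/2-L_M/8}\big]=1.$$

By Hölder's inequality, $\Omega=n^{-1/3}\sum_M(D_M+T_M)$ satisfies $Ee^{cn^{1/3}\Omega}\le e^{Cn^{1/3}}$. By Jensen's inequality, each fixed exponential moment of $\Omega$ is bounded for large $n$.

Now take $s_M=t_Mn^{-1/6}$, and write $\rho_t$ for the density. Expanding the determinant,

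$$\log\rho_t=t'Z-\tfrac12\|v\|^2-\tfrac12\operatorname{tr}\Big(\sum s_MJ_M\Big)^2+O(n^{-1/6}\Omega). \tag{10}$$

In particular $|\log\rho_t-t'Z|\le C_t\Omega$. Since $E\rho_{2t}=1$, the Cauchy–Schwarz inequality bounds $Ee^{t'Z}$ for every $t$. Hence $\rho_t$ is bounded in $L_2$ and $Z$ is tight. With Lemmas 5.5 and 5.6, tightness gives $n^{-1/3}D_M\to\kappa_M$.

*Step 2. The quadratic term.* Lemmas 5.3, 5.5 and 5.6 give $n^{-1/3}\langle u_M,u_{M'}\rangle\to\kappa_{M\cap M'}/2$. We show that

$$n^{-1/3}\operatorname{tr}(J_MJ_{M'})\to\kappa_{M\cap M'}\quad\text{in probability.} \tag{11}$$

Fix $j$, use the minorants $C_l$ from the proof of Lemma 5.5, and let $\delta=1/20$. Call a face of $C_l$ *good* if:

- it and its two neighbors lie in $I_l$ and have length at least $n^{2/3-\delta}$;
- the slope jumps by at least $n^{-1/3-\delta}$ at both of its ends.

These thresholds tend to zero on the Brownian scale. So Lemma 5.2 and the mean ergodic theorem show that there are $(\kappa_j+o_P(1))n^{1/3}$ good faces in all.

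Let $\Pi_j$ be the projector onto the span of their indicator vectors. By (5), good faces $A$ and $A'$ of different covariates, regarded as sets of observations, satisfy $|A\cap A'|\le C|A||A'|/n$. Therefore

$$\operatorname{tr}(\Pi_j\Pi_k)=\sum_{A,A'}\frac{|A\cap A'|^2}{|A||A'|}=O(1),\qquad j\ne k .$$

Let $j\in M$. By (7) and Lemma 5.6, the squared $L_2(I_l)$ distances between $\theta^j+v_j$ and $C_l'$ have sum $\preceq1$. Suppose that $\theta^j+v_j$ has no jump within $n^{2/3-2\delta}$ of an end of a good face. That neighborhood then contributes at least $n^{-4\delta}/4$ to the sum. The neighborhoods of distinct ends are disjoint, so this happens for $\preceq n^{1/5}$ ends.

If the component jumps at $x$, then $\hat\theta_M$ can be moved within $K_M$ in both directions along $1\{z_j>x\}$. This vector therefore lies in the range of $J_M$. So for all but $o_P(n^{1/3})$ good faces, the normalized indicator is within $O(n^{-\delta/2})$ of that range. It follows that $n^{-1/3}\operatorname{tr}(J_M\Pi_j)\to\kappa_j$. In Frobenius norm,

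$$\Big\|J_M-\sum_{j\in M}\Pi_j\Big\|_F^2=D_M-2\sum_{j\in M}\operatorname{tr}(J_M\Pi_j)+\sum_{j\in M}\operatorname{tr}\Pi_j+O(1)=o_P(n^{1/3}),$$

which proves (11). Thus (10) has the form required in Lemma 5.1, with $\Sigma_{MM'}=\frac32\kappa_{M\cap M'}$.

*Step 3. The law of $F^j$ under $\rho_t$.* Let $\tau_j=\sum_{M\ni j}t_M$ and $s_j=\tau_jn^{-1/6}$. Let $\tilde F^j$ be the function $F^j$ for the mean $(1-s_j)\theta^j$. We have

$$(1-s_j)\theta^j+\varepsilon-s_ju^j=(1-s_j)(\theta^j+u^j)+(\varepsilon-u^j).$$

The two terms on the right are orthogonal, and they belong to $S_j$ and to its polar cone. So the first term is the projection onto $S_j$, and

$$\tilde F^j(\varepsilon-s_ju^j)=(1-s_j)^2L^j-(1-s_j)(X^j-L^j)=F^j-n^{1/6}\{\tau_j\kappa_j/2+o_P(1)\}.$$

By Lemma 5.6, $\|v-\sum_ks_ku^k\|\preceq n^{-1/6}$. Lemma 5.4 and the bound $\|\nabla\tilde F^j\|\preceq n^{1/6}$ then give

$$\tilde F^j(\varepsilon-v)-\tilde F^j(\varepsilon-s_ju^j)\preceq1 .$$

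These statements also hold under $\rho_t$, because $\rho_t$ is bounded in $L_2$. Under $\rho_t$ the vector $\varepsilon-v$ is standard normal. By Lemma 5.5, the variables $n^{-1/6}F^j$ therefore converge under $\rho_t$ to independent $N(\tau_j\kappa_j/2,\ \kappa_j/2)$ variables.

*Step 4. Conclusion.* Put $F_M=n^{-1/6}(2L_M-X_M)$. Lemmas 5.1 and 5.6 give, jointly in $M$,

$$(Z_M,F_M)\xrightarrow{d}\sum_{j\in M}\sqrt{\kappa_j}\,(\zeta_j,\zeta_j').$$

The pairs are independent and centered normal, with $\operatorname{Var}\zeta_j=3/2$ and $\operatorname{Var}\zeta_j'=\operatorname{Cov}(\zeta_j,\zeta_j')=1/2$. Finally,

$$n^{-1/6}\big(T_M-\tfrac32D_M\big)=\frac{3Z_M-F_M}2,\qquad n^{-1/6}\big(L_M-\tfrac12D_M\big)=\frac{Z_M+F_M}2 .$$

The corresponding combinations of $(\zeta_j,\zeta_j')$ have variances $11/4$ and $3/4$ and covariance $5/4$. $\square$

### 5.7. Proofs of Corollary 3.1 and Theorem 3.2

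For correct models, replacing $\sigma^2$ by $\hat\sigma_M^2$ changes the statistics by $O_P(n^{1/3}n^{-1/2})$. Also $n^{-1/3}\Delta\to\kappa_{M_1\setminus M_0}>0$. The corollary follows from Theorem 2.2 and Slutsky's lemma.

If $\sigma$ is known, $AIC_\lambda(M)=c_n-T_M+2\lambda D_M$, where $c_n$ does not depend on $M$. If it is estimated,

$$AIC_\lambda(M)=n\log(R_M/n)+n+\{-n\log(1-k_M/n)-k_M\}+2\lambda D_M .$$

The term in braces is nonnegative, and it is $O_P(n^{-1/3})$ for a correct model. So in both cases incorrect models lose by an amount of order $n$, while for correct models

$$AIC_\lambda(M)=c_n-\big(T_M-\tfrac32D_M\big)+\big(2\lambda-\tfrac32\big)D_M+o_P(1).$$

For fixed $\lambda$, $n^{-1/3}\{AIC_\lambda(M)-c_n\}\to(2\lambda-\frac32)\kappa_M$, which proves (i) and (ii).

In case (iii), $n^{-1/6}\{AIC_\lambda(M)-c_n\}$ converges jointly to $\sum_{j\in M}(2t\kappa_j-\sqrt{\kappa_j}\,\eta_{j1})$, where the $\eta_{j1}$ are independent $N(0,11/4)$ variables. The limit has an almost surely unique minimizer among the correct models. That minimizer omits $j\notin M_*$ exactly when $\eta_{j1}<2t\sqrt{\kappa_j}$, an event of probability $\Phi(4t\sqrt{\kappa_j/11})$. $\square$
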